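# Multi-Channel Time Encoding of Multiband Signals near the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time encoding machine represents a signal by a train of spikes. Adam, Scholefield and Vetterli showed that $M$ identical integrate-and-fire machines with shifted integrators determine a bandlimited signal when their guaranteed total spike rate exceeds the Nyquist rate.

We replace the Nyquist rate by the Landau rate. Suppose that the spectrum is known and consists of $N\le M$ bands. For almost every choice of shifts, projection onto convex sets recovers every finite-energy signal as soon as $M-N+1$ of the machines together have a mean rate above the Landau rate. No prefilter, amplitude bound or knowledge of the shifts is needed. The count $M-N+1$ is sharp over $N$-band spectra, except that it improves to the sharp value $M-N+2$ when $M$ and $N$ are both even.

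We also prove stability and geometric convergence, with constants that do not depend on the energy of the signal. This second result needs an amplitude bound below the bias and sufficiently small nonzero shifts. It uses the count $M-N+1$, and counts the machines at their guaranteed rate if the spectrum contains the origin.

## I. Introduction

Classical sampling has two benchmarks. A signal with highest frequency $\Omega$ can be sampled uniformly at the Nyquist rate $\Omega/\pi$. If its spectrum $S$ fills only part of $[-\Omega,\Omega]$, samplers with staggered clocks can approach the Landau rate $|S|/2\pi$ [3], which may be smaller by orders of magnitude.

A time encoding machine (TEM) has no clock [2]. It adds a bias $b$ to its input, integrates with constant $\kappa$, and spikes at a threshold $\delta$. Adam, Scholefield and Vetterli [1, Theorem 1] studied $M$ such machines with shifted integrators. Their input is a $2\Omega$-bandlimited signal $x\in L^2(\mathbb R)$ with a well-defined integral and $|x|\le c<b$. They proved that projection onto convex sets (POCS) recovers $x$, without knowledge of the shifts, if

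$$2\Omega<\frac{\pi Mb}{\kappa\delta}\Big(1-\frac cb\Big).\tag{1}$$

This is a Nyquist condition.

In this paper, we show that the same machines approach the second benchmark. Let $S$ consist of $N$ bands, with positive and negative bands counted separately. We replace the decoder's low-pass filter by the projection onto $S$. For almost every choice of shifts, the algorithm of [1] then recovers every finite-energy signal with spectrum in $S$, provided that

$$|S|<\frac{\pi(M-N+1)\,b}{\kappa\delta}.\tag{2}$$

The positions of the bands play no role, and each additional band costs at most one machine. For $N=1$ all distinct integrator states are allowed, so the result contains that of [1].

The obstacle is that a sampling pattern for several bands needs the right arithmetic as well as the right density, while the input can displace the spikes by many carrier periods. Our first argument uses the return of the spikes to a periodic pattern as the signal decays.

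That argument gives no control that is uniform in the energy of the signal. We obtain such control for small shifts from a bound on the bunched zeros of multiband functions. It requires $|x|\le c<b$, and $b-c$ in place of $b$ in (2) when $0\in S$.

## II. Background and Motivation

### A. Previous Work on Time Encoding

Lazar and Tóth [2] proved recovery from one machine whose spike gaps are below the Nyquist interval. Thao and Rzepka [4] showed that POCS always converges to the consistent signal of least norm, and [5] develops this for several channels. These convergence results leave open when that signal is the input.

Gontier and Vetterli [6] treat shift-invariant spaces under a density condition that depends on the high frequencies of the generator. Naaman, Kvich and Eldar [7] remove this dependence by placing filters and mixers before the encoder. Our machines receive the signal unfiltered.

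The closest works concern one pair of bands. Liu, Xi and Chen [8] propose two shifted machines, arguing by analogy with periodic nonuniform sampling, and [9] reports recovery at the Landau rate. For the machines considered here, a Landau-type rate condition cannot by itself cover all signals. By Theorem 1(b) below, one machine fails on two arbitrarily narrow bands, and several machines fail at resonant shifts. We know of no earlier guarantee near the Landau rate that covers every $N$-band signal for the encoder of [1].

### B. Foundations for Multiband Sampling

The rank condition of Definition 2 comes from multicoset sampling [10], [11], [12], where the sampling times are periodic and independent of the signal. We use Beurling's method of weak limits, and his device of enlarging the spectrum to pass from supremum norms to $L^2$ norms; see [13].

Density theorems for nonuniform derivative or bunched samples appear in [14], [15]. They do not give a Landau-type condition for arbitrarily placed bands.

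Bounding the zeros of a sum through a Wronskian goes back to Cartan [16] and to Voorhoeve and van der Poorten [17]. We need a version for zeros that are close but distinct, with a bunch size that depends on the band positions only through $\Omega$.

## III. M-Channel TEM

### A. M-Channel TEM Definition

Let $S=-S\subset[-\Omega,\Omega]$ be compact, and put $S_u=S+[-u,u]$. We say that $S$ has $N$ bands if it is a union of $N$ disjoint compact intervals.

We write $PW_S$ for the $L^2$ functions, and $B_S$ for the bounded functions, with spectrum in $S$. Functions in $PW_S$ belong to $B_S$ and tend to zero at infinity. Inputs are real, while auxiliary functions may be complex. We write $\|\cdot\|$ for the $L^2$ norm and $\mathrm j=\sqrt{-1}$.

**Definition 1.** An *$M$-channel TEM* consists of $M$ machines. Each integrates $(x+b)/\kappa$, spikes when its integrator reaches $\delta$, and resets to $-\delta$. Integrator $i+1$ leads integrator $i$ by the *shift* $\alpha_i$ modulo $2\delta$. No two integrators agree modulo $2\delta$.

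Set
$$T=\frac{2\kappa\delta}{b},\qquad \psi_x(t)=t+\frac1b\int_0^t x(s)\,ds .$$
The spike $t_k^{(i)}$ of machine $i$ is the first time at which $\psi_x$ reaches $\tau_i+kT$. The *offsets* $\tau_i$ are distinct modulo $T$ and satisfy $\tau_i-\tau_{i+1}\equiv \kappa\alpha_i/b \pmod T$. Adding a common constant to them leaves the shifts unchanged. The spikes reveal the integrals

$$\int_{t_k^{(i)}}^{t_{k+1}^{(i)}}x=2\kappa\delta-b\big(t_{k+1}^{(i)}-t_k^{(i)}\big).\tag{3}$$

Let $\Lambda$ be the set of all spikes, and let $\Gamma=\bigcup_i(\tau_i+T\mathbb Z)$. If $\sup|x|<b$, then $\Lambda=\psi_x^{-1}(\Gamma)$.

For $x\in PW_S$ of any amplitude, $\psi_x'\to1$ at infinity. Hence $\Lambda$ and $\psi_x^{-1}(\Gamma)$ agree outside a bounded set, and the mean total spike rate is $M/T$. Also, the differences $t_{k+1}^{(i)}-t_k^{(i)}$ and $t_k^{(i)}-t_k^{(1)}$ are bounded in $k$.

### B. Convergence of M-Channel Reconstruction using POCS

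Let $\mathcal P_S$ be the orthogonal projection onto $PW_S$. Let $\mathcal B_i$ replace a function by its mean on each inter-spike interval of machine $i$. Following [1], define

$$\mathcal R=\frac1M\sum_{i=1}^M\mathcal P_S\mathcal B_i,\qquad x_0=\mathcal Rx,\qquad x_{\ell+1}=x_\ell+\mathcal R(x-x_\ell).\tag{4}$$

By (3), this iteration does not use the shifts.

On $PW_S$ we have $\langle\mathcal Rh,h\rangle=\frac1M\sum_i\|\mathcal B_ih\|^2$, so $0\le\mathcal R\le I$. By the spectral theorem, $x-x_\ell=(I-\mathcal R)^{\ell+1}x$ converges to the projection of $x$ onto $\ker\mathcal R$. The next lemma turns elements of this kernel into functions that vanish at the spikes.

**Lemma 1.** *Let $t_k^{(i)}$ be the spikes of an input in $PW_S$, and let $H'=h\in PW_S$. Suppose that for each $i$ there is a constant $c_i$ with $(H(t_k^{(i)})-c_i)_k\in\ell^2$. Then all $c_i$ are equal and $H-c_1\in PW_S$.*

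*Proof.* Since $h\to0$ and $t_k^{(i)}-t_k^{(1)}$ is bounded, we have $c_i=c_1$. Let $d$ bound the gaps of machine 1. On each of its intervals $J$, with left endpoint $t$,
$$\int_J|H-c_1|^2\le2d\,|H(t)-c_1|^2+2d^2\int_J|h|^2 .$$
Thus $H-c_1\in L^2$. Its Fourier transform is $\hat h(\omega)/\mathrm j\omega$, which vanishes almost everywhere outside $S$. ∎

### C. Uniqueness of M-Channel Reconstruction

**Definition 2.** Put $\mathcal K_S(\omega)=\{n\in\mathbb Z:\omega+2\pi n/T\in S\}$. For finite $\mathcal K\subset\mathbb Z$, let
$$V(\mathcal K)=\big[e^{2\pi\mathrm jn\tau_i/T}\big]_{1\le i\le M,\ n\in\mathcal K}.$$
The shifts *resolve* $S$ if $V(\mathcal K_S(\omega))$ has independent columns for every $\omega$.

A common change of the offsets only rescales the columns, so this is a property of the shifts.

**Lemma 2.** *If the shifts resolve $S$, they resolve $S_u$ for some $u>0$. Moreover, no nonzero $f\in B_S$ vanishes on a translate of $\Gamma$.*

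*Proof.* See Appendix B. ∎

**Lemma 3.** *If the shifts resolve $S$ and $\Lambda$ is the spike set of an input $x\in PW_S$, then no nonzero $f\in B_S$ vanishes on $\Lambda$.*

*Proof.* Suppose that such an $f$ exists, and take $u$ from Lemma 2. Let $f_n$ be $f(t)\sin^n(ut/n)$, normalized so that $\|f_n\|_\infty=1$. Then $f_n\in B_{S_u}$ vanishes on $\Lambda$ and has a zero of order at least $n$ at the origin. Taylor's formula and Bernstein's inequality give
$$|f_n(t)|\le\frac{((\Omega+u)|t|)^n}{n!}.$$
Choose $s_n$ with $|f_n(s_n)|\ge1/2$. The bound forces $|s_n|\to\infty$.

Along a subsequence, $f_n(\cdot+s_n)$ converges locally uniformly to a nonzero $f_\infty\in B_{S_u}$, and $\psi_x(s_n)$ converges modulo $T$ to some $\tau$. Since $x\to0$ at infinity, $\psi_x(s_n+t)-\psi_x(s_n)\to t$ locally uniformly. Every point of $\Gamma-\tau$ is therefore a limit of points of $\Lambda-s_n$. So $f_\infty$ vanishes on $\Gamma-\tau$, contradicting Lemma 2 for $S_u$. ∎

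These lemmas give the first part of the following theorem.

**Theorem 1.** *Let $S=-S$ be compact and let $b>0$.*

*(a) If the shifts resolve $S$, then for every real $x\in PW_S$ the iterates (4) converge to $x$, in $L^2$ and uniformly.*

*(b) If $V(\mathcal K_S(\omega))$ has dependent columns for a set of $\omega$ of positive measure, recovery fails. There are nonzero real $x\in PW_S$, of arbitrarily small amplitude, that produce the same spikes as the zero signal with the same shifts.*

*Proof.* (a) If $h\in\ker\mathcal R$, a primitive of $h$ is constant on the spikes of each machine. By Lemma 1, some primitive lies in $PW_S$ and vanishes on $\Lambda$. Lemma 3 gives $h=0$. Convergence in $PW_S$ implies uniform convergence.

(b) One set $\mathcal K$ with dependent columns equals $\mathcal K_S(\omega)$ on a set $U\subset[0,2\pi/T)$ of positive measure. Take $v\ne0$ with $V(\mathcal K)v=0$. The function
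$$\Big(\int_Ue^{\mathrm j\omega t}d\omega\Big)\sum_{n\in\mathcal K}v_ne^{2\pi\mathrm jnt/T}$$
is nonzero, lies in $PW_S$, and vanishes on $\Gamma$. Its real or imaginary part $H$ has the same properties. Scale $H$ so that $x=H'$ satisfies $\sup|x|<b$. With offsets $\tau_i-H(0)/b$, this input spikes exactly on $\Gamma$. ∎

### D. Number of Machines

**Corollary 1.** *Let $N\le M$. Put $\nu=M-N+2$ if $M$ and $N$ are both even, and $\nu=M-N+1$ otherwise.*

*(a) If $S$ has $N$ bands and $|S|<2\pi\nu/T$, then (4) recovers every real $x\in PW_S$ in each of these cases:*

- *the shifts lie outside a null set that does not depend on $S$;*
- *$\alpha_1=\dots=\alpha_{M-1}$ is an irrational multiple of $\delta$;*
- *$N=1$.*

*(b) For every $\varepsilon>0$, there is an $N$-band set with $|S|<2\pi\nu/T+\varepsilon$ on which recovery fails for all shifts.*

*Proof.* (a) A band of length $l$ contributes at most $\lfloor lT/2\pi\rfloor+1$ elements to $\mathcal K_S(\omega)$. The sum of these bounds is an integer less than $\nu+N$. It is even when $N$ is even, because the bands then form mirror pairs. In all cases $|\mathcal K_S(\omega)|\le M$.

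If the shifts equal an irrational multiple $\alpha$ of $\delta$, then up to column factors $V(\mathcal K)$ is a Vandermonde matrix with the distinct nodes $e^{-\pi\mathrm jn\alpha/\delta}$. Its columns are independent whenever $|\mathcal K|\le M$.

It follows that, with $\tau_1=0$ and $|\mathcal K|=M$, each $\det V(\mathcal K)$ is a nonzero trigonometric polynomial in the shifts. The union of these countably many zero sets is null.

If $N=1$, then $\mathcal K_S(\omega)$ consists of consecutive integers. The matrix is then of Vandermonde type with the distinct nodes $e^{2\pi\mathrm j\tau_i/T}$.

(b) Suppose first that $M$ and $N$ are not both even. Choose a symmetric set of $M+1$ points, in $\frac{2\pi}T\mathbb Z$ or in $\frac{2\pi}T(\mathbb Z+\frac12)$, that forms $N$ runs of consecutive points:

- For odd $N$, use a central run of $M-N+2$ points and $N-1$ isolated points.
- For even $N$, use two runs of $(M-N+3)/2$ points and $N-2$ isolated points.

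Fill in the runs and enlarge them slightly. The measure is then just above $2\pi(M-N+1)/T$, and $|\mathcal K_S(\omega)|>M$ on an interval. Theorem 1(b) applies. If $M$ and $N$ are both even, use the example for $M+1$ machines. ∎

Condition (2) reads $M/T>|S|/2\pi+(N-1)/T$. With many slow machines, the total rate can therefore be arbitrarily close to the Landau rate. It cannot be lower, by Theorem 1(b) and the identity $\int_0^{2\pi/T}|\mathcal K_S(\omega)|\,d\omega=|S|$. For a bandpass signal, two machines with generic shifts suffice at any total rate above the Landau rate.

As in [12], we can also treat unknown bands by applying Corollary 1 to the union of two spectra. For almost all shifts, the spikes distinguish all finite-energy signals that have at most $N$ bands of total length below $\pi(M-2N+1)/T$, wherever the bands lie.

## IV. Stability of M-Channel Reconstruction

### A. Reconstruction from the Merged Spike Train

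Assume from now on that $|x|\le c<b$. Order the spikes as $\Lambda=\{\lambda_n\}$ and put $J_n=[\lambda_n,\lambda_{n+1})$. For fixed shifts, the lengths $|J_n|$ lie between positive constants $d_0$ and $d_1$ that do not depend on $x$.

For $h\in PW_S$, define
$$(\mathcal Ah)_n=\begin{cases}|J_n|^{-1/2}\int_{J_n}h,&0\in S,\\ H(\lambda_n),&0\notin S,\end{cases}$$
where $H$ is the primitive of $h$ in $PW_S$. The norm of $\mathcal A:PW_S\to\ell^2$ is bounded independently of $x$. This follows from the Cauchy–Schwarz inequality in the first case and from Fact 1 of Appendix A in the second.

For $x\in PW_S$, the spikes determine $\mathcal Ax$ without knowledge of the shifts. Indeed, $\int_{J_n}x+b|J_n|$ is $M$-periodic in $n$, and $\int_{J_n}x\to0$. Hence
$$\int_{J_n}x=b\Big(\lim_{p\to\infty}|J_{n+pM}|-|J_n|\Big).$$
If $0\notin S$, summing (3) gives $(\mathcal Ax)_n=b\lim_{p\to\infty}(\lambda_{n+pM}-\lambda_n-pT)$.

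We may thus run the frame iteration

$$\widetilde{\mathcal R}=\mathcal A^*\mathcal A/\|\mathcal A\|^2,\qquad \tilde x_0=\widetilde{\mathcal R}x,\qquad \tilde x_{\ell+1}=\tilde x_\ell+\widetilde{\mathcal R}(x-\tilde x_\ell).\tag{5}$$

The next lemma reduces uniform stability to uniqueness.

**Lemma 4.** *Let $\mathcal Y$ be a set of real functions in $B_S$, bounded by $c<b$, that is invariant under translation and closed under locally uniform limits. Let $u_0>0$. Suppose that no nonzero $f\in B_{S_{u_0}}$ vanishes on any of the sets $\psi_x^{-1}(\Gamma-\tau)$, with $x\in\mathcal Y$ and $\tau\in\mathbb R$. Then there is one constant $C$ such that, for all these sets $\{\lambda_n\}$ and all $f\in PW_S$,*
$$\|f\|^2\le C\sum_n|f(\lambda_n)|^2 .\tag{6}$$
*If $0\in S$, then also*
$$\|f\|^2\le C\sum_n\Big|\int_{J_n}f\Big|^2 .\tag{7}$$

*Proof.* See Appendix B. ∎

### B. Uniqueness for Bunched Spikes

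Limits of signals with growing energy need not decay, so Lemma 3 does not apply to them. When the shifts are small, however, the spikes come in bunches of $M$ for every input.

Suppose that $f=f_1+\dots+f_N$, with one term for each band, has a zero of order $M$. The Wronskian of the $f_p$ then has a zero of order at least $M-N+1$. Its spectrum lies in a single interval of length $|S|$, which limits the density of such zeros. The following result extends this count to bunches. Here $S$ need not be symmetric.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $N\le M$, $0<\varepsilon<1$, $L>0$ and $\Omega\ge1/L$. Let $S\subset[-\Omega,\Omega]$ have $N$ bands, with*
$$|S|\le(1-\varepsilon)\,2\pi(M-N+1)/L .$$
*Let $A\subset\mathbb R$ have points at least $1/\Omega$ apart, at most two points in each cell $[nL,(n+1)L)$, and*
$$\liminf_{r\to\infty}\frac{\#(A\cap[-r,r])}{2r}\ge\frac1L.$$
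*Put $\eta_1=(\varepsilon/2M)^{C_1MN^3/\varepsilon}$. If $f\in B_S$ has at least $M$ zeros in $|z-a|\le\eta_1/\Omega$ for every $a\in A$, then $f=0$.*

*Proof.* See Appendix B. ∎

### C. Uniform Stability

**Theorem 2.** *Let $0<c<b$, and fix $S$, the machines and their shifts. Consider either of the following settings.*

*(a) The shifts resolve $S$, and $\mathcal X$ consists of the real $x\in PW_S$ with $|x|\le c$ and $\|x\|\le E$.*

*(b) The set $S\subset[-\Omega,\Omega]$ has $N\le M$ bands, where $\Omega\ge1/T$, and for some $0<\varepsilon<1$,*
$$|S|\le(1-\varepsilon)\frac{\pi(M-N+1)\,b_*}{\kappa\delta},\qquad b_*=\begin{cases}b-c,&0\in S,\\ b,&0\notin S.\end{cases}\tag{8}$$
*The integrator states lie, modulo $2\delta$, in an interval of length $\eta(b-c)/(\kappa\Omega)$. Here $\eta=(\varepsilon/2M)^{C_0MN^3/\varepsilon}$ and $C_0$ is an absolute constant. The class $\mathcal X$ consists of all real $x\in PW_S$ with $|x|\le c$.*

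*Then there are $C<\infty$ and $q<1$ such that, for every $x\in\mathcal X$,*
$$\|x-\tilde x_\ell\|\le q^{\ell+1}\|x\|.\tag{9}$$
*Moreover, if a real $y\in PW_S$ with $|y|\le c$ produces spikes $s_k^{(i)}$ with any offsets, then*
$$\|x-y\|^2\le C\sum_{i,k}\big|t_k^{(i)}-s_k^{(i)}\big|^2 .\tag{10}$$

*Proof.* We first check the hypothesis of Lemma 4. In setting (a), take $\mathcal Y=\mathcal X$. This class is closed by Fatou's lemma, and Lemmas 2 and 3 apply.

In setting (b), let $\mathcal Y$ contain all real $x\in B_S$ with $|x|\le c$, and put $L=2\kappa\delta/b_*$. For small $u_0$, the set $S_{u_0}$ satisfies the hypotheses of Proposition 1 with $\varepsilon/2$ and $2\Omega$ in place of $\varepsilon$ and $\Omega$.

The offsets can be chosen in an interval of length $\eta(1-c/b)/\Omega$, and $\psi_x'\ge1-c/b$. So each spike of machine 1 has $M$ distinct spikes, itself included, within distance $\eta/\Omega$. The gaps of machine 1 exceed $T/2\ge1/(2\Omega)$ and are at most $2\kappa\delta/(b-c)$. We choose $A$ as follows.

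- If $0\in S$, every cell of length $L$ contains a spike of machine 1. Let $A$ contain one from each cell.
- If $0\notin S$, take a Schwartz function $\phi$ with $\hat\phi(\omega)=1/\mathrm j\omega$ near $S$. Then $x*\phi$ is a bounded primitive of $x$, so $\psi_x(t)=t+O(1)$. Let $A$ contain all spikes of machine 1. They have density $1/T=1/L$, with at most two in each cell.

For $C_0$ large enough, Proposition 1 gives the required uniqueness.

In both settings, Lemma 4 now bounds $\mathcal A$ from below, uniformly in $x$. If $0\in S$, use (7) and $|J_n|\le d_1$. Otherwise use (6) and $\|h\|\le\Omega\|H\|$. Thus $(1-q)I\le\widetilde{\mathcal R}\le I$ for some $q<1$, which proves (9).

For (10), we may assume that the sum is finite. Let $\tau_i'$ be the offsets for $y$, and put $H(t)=\int_0^t(x-y)$. Then
$$\big|H(t_k^{(i)})-b(\tau_i-\tau_i')\big|=b\,\big|\psi_y(s_k^{(i)})-\psi_y(t_k^{(i)})\big|\le(b+c)\big|s_k^{(i)}-t_k^{(i)}\big|.$$
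By Lemma 1, the numbers $b(\tau_i-\tau_i')$ share a value $c_1$, and $H-c_1\in PW_S$. Apply (6) to $H-c_1$, and use $\|x-y\|\le\Omega\|H-c_1\|$. ∎

### D. Sharpness

The bandwidth constant in (8) is optimal unless $M$ and $N$ are both even. For even $N$ and odd $M$, we have $0\notin S$, and this is Corollary 1(b).

For odd $N$, take $c'<c$ close to $c$. Build the example of Corollary 1(b) with period $2\kappa\delta/(b-c')$ in place of $T$. Its measure is just above $\pi(M-N+1)(b-c')/(\kappa\delta)$, and $0$ is an interior point. For any shifts, the proof of Theorem 1(b) gives a nonzero real $H\in PW_S$ that vanishes on the periodic spike set of the constant input $-c'$. Scale it so that $|H'|\le c-c'$, and put
$$x^u(t)=-c'\Big(\frac{\sin ut}{ut}\Big)^2,\qquad y^u=x^u+H'.$$
For small $u$, both signals lie in $PW_S$ and are bounded by $c$.

Encode $y^u$ with offsets $\tau_i-H(0)/b$. Each of its spikes is within $|H(\lambda)|/(b-c)$ of the corresponding spike $\lambda$ of $x^u$. As $u\to0$, each such $\lambda$ tends to a zero of $H$, and Fact 1 controls the tail of $\sum|H(\lambda)|^2$ uniformly. The right side of (10) therefore tends to zero, while the left side stays equal to $\|H'\|^2$.

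The admissible spread in setting (b) must also shrink as $\Omega$ grows. Suppose that $S$ contains neighborhoods of $\pm\omega_0$, where $\omega_0\in\frac\pi T\mathbb Z$ is large. Offsets at consecutive multiples of $\pi/\omega_0$ make two columns of $V$ equal, and Theorem 1(b) applies.

## V. Conclusion

For almost all shifts, identical integrate-and-fire machines recover every finite-energy $N$-band signal with an overhead of at most $N-1$ machines above the Landau rate. For small shifts and amplitudes below the bias, condition (8) makes recovery stable independently of the energy.

Several questions remain. Theorem 1 does not decide the boundary case in which the rank drops only on a nonempty null set of frequencies. The constants $C$ and $q$ in Theorem 2 come from compactness and depend on the shifts. Our value of $\eta$ is far too small to serve as a design rule. Finally, we do not know whether (8) improves when $M$ and $N$ are both even.

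## Appendix A: Previous Results

**Fact 1** (see [13], [18]). A function $f\in B_{[-\sigma,\sigma]}$ is entire, with $|f(z)|\le\|f\|_\infty e^{\sigma|\operatorname{Im}z|}$ and $\|f'\|_\infty\le\sigma\|f\|_\infty$. Spectra add under multiplication. A bounded sequence in $B_S$ has a subsequence that converges locally uniformly to an element of $B_S$. For each $d>0$, every $C^1$ function satisfies
$$|f(\lambda)|^2\le C_d\int_{\lambda}^{\lambda+d}(|f|^2+|f'|^2).$$

**Fact 2** (Jensen's formula [18]). If a nonzero $f\in B_{[-\sigma,\sigma]}$ has $Z(r)$ zeros in $|z|\le r$, then $\int_1^rZ(s)\,ds/s\le2\sigma r/\pi+O(\log r)$. Hence $\liminf Z(r)/2r\le\sigma/\pi$. If $\sigma>0$, then also $Z(r)\le2\sigma r$ for large $r$.

**Fact 3** (Landau's lemma [19, §3.9]). Let $G$ be holomorphic on $|z-z_0|\le R$, with $G(z_0)\neq0$ and $|G|\le e^{Y}|G(z_0)|$ there, where $Y>1$. Then, for $|z-z_0|\le R/4$,
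$$\Big|\frac{G'}G(z)-\sum_{|\zeta-z_0|\le R/2}\frac1{z-\zeta}\Big|\le \frac{CY}R .$$
The sum is over the zeros of $G$, and $C$ is absolute.

**Fact 4.** For complex $\zeta_1,\dots,\zeta_m$, the set of real $t$ with $|\sum_l(t-\zeta_l)^{-1}|>Y$ has measure at most $Cm/Y$, with $C$ absolute. Indeed, the imaginary part of the sum has $L^1$ norm at most $\pi m$. The real part is $\pi$ times the Hilbert transform of a measure of mass $m$, so the weak-type inequality [20] applies.

## Appendix B: Proofs

**Proof of Lemma 2.** Suppose that no $S_u$ is resolved. Choose $u_p\to0$ and $\omega_p\in[0,2\pi/T]$ at which the columns are dependent. Along a subsequence, $\omega_p\to\omega$ and $\mathcal K_{S_{u_p}}(\omega_p)$ is a fixed set $\mathcal K$. Since $S$ is closed, $\mathcal K\subset\mathcal K_S(\omega)$, a contradiction.

For the second claim, translate $f$ so that it vanishes on $\Gamma$. Then $g(t)=f(t)\sin(ut)/t$ lies in $PW_{S_u}$ and vanishes on $\Gamma$. Poisson summation gives
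$$\sum_n\hat g(\omega+2\pi n/T)\,e^{2\pi\mathrm jn\tau_i/T}=0$$
for all $i$ and almost all $\omega$. Independence of the columns gives $g=0$. ∎

**Proof of Lemma 4.** Translating time by $s$ replaces $x$ by $x(\cdot+s)$ and $\tau$ by $\tau+\psi_x(s)$. So the family of spike sets is translation invariant.

Any sequence in this family has a subsequence along which the inputs converge locally uniformly and $\tau$ converges modulo $T$. The maps $\psi_x^{-1}$ then converge locally uniformly. After renumbering, the spikes converge one by one to those of a member of the family.

We claim that, uniformly over the family and over $f\in B_{S_{u_0}}$,
$$\|f\|_\infty\le C\sup_n|f(\lambda_n)|,\qquad\text{and, if }0\in S,\qquad\|f\|_\infty\le C\sup_n\Big|\int_{J_n}f\Big|.\tag{11}$$
Otherwise there are spike sets and functions of supremum norm 1 for which the right side tends to zero. Translate them to have modulus at least $1/2$ at the origin, and pass to a limit $f\ne0$.

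In the first case, $f$ vanishes on the limiting spike set. In the second, $\int_{\lambda_0}^tf$ vanishes on that set, is bounded, and has spectrum in $S_{u_0}\cup\{0\}=S_{u_0}$. Both conclusions contradict the hypothesis.

Now let $f\in PW_S$, and put $w(t)=\sin(ut)/(ut)$ with $0<u\le u_0$. Apply (11) to $t\mapsto f(t)w(t-s)$, evaluate at $t=s$, and bound the squared supremum by a sum of squares. Integrating over $s$ gives (6) in the first case.

In the second case, split $w(t-s)$ on $J_n$ into $w(\lambda_n-s)$ and a remainder. The remainder has $L^2(ds)$ norm at most $d_1\|w'\|$. The Cauchy–Schwarz inequality and integration over $s$ give
$$\|f\|^2\le2C^2\|w\|^2\sum_n\Big|\int_{J_n}f\Big|^2+2C^2d_1^3\|w'\|^2\|f\|^2 .$$
Since $\|w'\|^2=O(u)$, the last term can be absorbed for small $u$. ∎

Proposition 1 needs two further lemmas. The first shows that a bandlimited function is well behaved near most integers. Zeros are counted with multiplicity, and $D(a,r)$ denotes an open disc.

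**Lemma 5.** *Let $G\in B_{[-\sigma,\sigma]}$ be nonzero, with $\sigma\ge1$, and let $0<\theta<1$. Put $K=C\sigma/\theta$ for a sufficiently large absolute constant $C$. For all integers $n$ outside a set of upper density at most $\theta$, the function $G$ has at most $K$ zeros in $D(n,4)$, and*
$$F_n(z)=\frac{G'}G(z)-\sum_{\zeta\in D(n,4)}\frac1{z-\zeta}$$
*satisfies $|F_n|\le K$ on $D(n,2)$.*

*Proof.* All constants $C$ below are absolute. Put $P_n=\sum_\zeta(1+|n-\zeta|^2)^{-1}$, summed over the zeros of $G$. For large $r$, Fact 2 gives
$$\sum_{|n|\le r}P_n\le CZ(2r)+Cr\sum_{|\zeta|>2r}|\zeta|^{-2}\le C\sigma r .$$
So $P_n\le K_1=C\sigma/\theta$ outside a set of upper density $\theta/2$. For these $n$, there are at most $17K_1$ zeros in $D(n,4)$. Hadamard's factorization gives, on $D(n,2)$,
$$|F_n'(z)|=\Big|\sum_{|\zeta-n|\ge4}(z-\zeta)^{-2}\Big|\le5K_1 .$$

It remains to bound $F_n$ at one point. Fix $z_0$ with $G(z_0)\ne0$, and apply Fact 3 with $R=8r$ for large $r$. On $[-r-1,r+1]$, the function $G'/G$ is within $C\sigma$ of a sum of at most $C\sigma r$ terms $(t-\zeta)^{-1}$.

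By Fact 4, for a suitable $K_2=C\sigma/\theta$, we have $|G'/G|>K_2$ on a subset of that interval of measure at most $\theta r/4$. After discarding another set of integers of upper density at most $\theta/2$, we thus have $|G'/G|\le K_2$ on more than half of $[n,n+1]$.

By Fact 4 again, the sum over $D(n,4)$ has modulus at most $CK_1$ on more than half of $[n,n+1]$. At a common point, $|F_n|\le K_2+CK_1$. The bound on $F_n'$ completes the proof. ∎

The second lemma transfers a bunch of zeros to the Wronskian.

**Lemma 6.** *Let $f_1,\dots,f_N$ be entire, and let $W_p$ be the Wronskian of $f_1,\dots,f_p$. Let $K\ge N+1$ and $\gamma=(3K)^{-N}/4$. Suppose that each $W_p$ has no zeros on the unit circle, has $n_p\le K$ zeros inside it, and satisfies*
$$|zW_p'/W_p-n_p|\le\gamma/2\qquad(|z|=1).$$
*If a nonzero linear combination of the $f_p$ has at least $M$ zeros in $|z|\le1/(5M)$, then $n_N\ge M-N+1$.*

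*Proof.* Put $W_0=1$, $n_0=0$, $\partial=d/dz$ and $u_p=W_p'/W_p-W_{p-1}'/W_{p-1}$. We use the classical factorization
$$(\partial-u_p)\cdots(\partial-u_1)f=W(f_1,\dots,f_p,f)/W_p .$$
It holds by induction, since both sides are monic operators of order $p$ that annihilate $f_1,\dots,f_p$.

For any $f$ in the span of the $f_p$, let $v_p$ be $z^p$ times this expression. Then $v_0=f$ and $v_N=0$. On the unit circle,
$$v_p=(z\partial-m_p-e_p)\,v_{p-1},\qquad m_p=n_p-n_{p-1}+p-1,\qquad|e_p|\le\gamma .$$

In this proof, norms are in $L^2$ of the circle. Let $\Pi$ project onto the span of $z^{m_1},\dots,z^{m_N}$, and put $\Pi^\perp=I-\Pi$. The operator $z\partial-m_p$ commutes with $\Pi$. It is bounded below by 1 on the range of $\Pi^\perp$. On the range of $\Pi$, its norm is at most $2K+N-1\le3K-2$. Therefore
$$\|\Pi^\perp v_{p-1}\|\le\|\Pi^\perp v_p\|+\gamma\|v_{p-1}\|,\qquad\|\Pi v_p\|\le(3K-2+\gamma)\|v_{p-1}\| .$$

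Put $\Sigma=\sum_{p=0}^{N-1}\|v_p\|$. Iterating the first inequality from $v_N=0$ gives $\|\Pi^\perp v_p\|\le\gamma\sum_{l\ge p}\|v_l\|$. Adding the second gives
$$\|v_p\|\le(3K-2)\|v_{p-1}\|+\gamma\Sigma.$$
By induction, $\|v_p\|\le(3K-1)^p(\|f\|+\gamma\Sigma)$. Summing yields $\gamma\Sigma\le(\|f\|+\gamma\Sigma)/4$, and so
$$\|\Pi^\perp f\|\le\gamma\Sigma\le\|f\|/3 .\tag{12}$$

In particular, $\Pi$ is injective on an $N$-dimensional space of entire functions. Such functions contain no negative powers of $z$. Hence $m_1,\dots,m_N$ are distinct nonnegative integers.

Now let $f\ne0$ have $M$ zeros in $|z|\le1/(5M)$. Write $f=\Phi g$, where $\Phi$ is the Blaschke product of these zeros. Then $g$ is holomorphic on the closed disc and $\|g\|=\|f\|$. On the circle, each factor $(z-\zeta)/(1-\bar\zeta z)$ differs from $z$ by at most $2|\zeta|/(1-|\zeta|)\le1/(2M)$. Thus $\|f-z^Mg\|\le\|f\|/2$.

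If all $m_p<M$, then $\Pi(z^Mg)=0$ and $\|\Pi f\|\le\|f\|/2$, contradicting (12). So some $m_p\ge M$. Since the others are distinct and nonnegative,
$$n_N+\frac{N(N-1)}2=\sum_pm_p\ge M+\frac{(N-1)(N-2)}2 .$$
This gives $n_N\ge M-N+1$. ∎

**Proof of Proposition 1.** Rescale time so that $L=1$, and suppose that $f\ne0$. Smooth frequency cutoffs give $f=f_1+\dots+f_N$, where $f_p$ is bounded and has spectrum in the $p$-th band $I_p$.

Discarding bands with $f_p=0$ preserves the hypotheses, so assume that there are none. The $f_p$ are then linearly independent and entire, so no $W_p$ vanishes identically.

Each $W_p$ is bounded and has spectrum in the interval $I_1+\dots+I_p$. Hence
$$W_p(z)=e^{\mathrm j\mu_pz}G_p(z),\qquad|\mu_p|\le N\Omega,\qquad G_p\in B_{[-|S|/2,\,|S|/2]} .$$

Apply Lemma 5 to each $G_p$ with $\sigma=\pi M$ and $\theta=\varepsilon/(4N)$. We may take $K$ to be an integer with $N+1\le K\le CMN/\varepsilon$. Call $a\in A\cap[n,n+1)$ *good* if $n$ is exceptional for none of the $G_p$. Each cell contains at most two points of $A$, so the good points have lower density at least $1-\varepsilon/2$.

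Fix a good point $a$. With $\gamma$ as in Lemma 6, put
$$Q=1+4K/\gamma,\qquad R_0=\gamma/(8K\Omega).$$
The $W_p$ have at most $NK$ zeros in $D(n,4)$ altogether. Consider the $NK+1$ disjoint annuli
$$R/Q<|z-a|<QR,\qquad R=R_0Q^{-2l},\qquad0\le l\le NK .$$
One of them contains none of these zeros. Fix its radius $R$. On $|z-a|=R$,
$$(z-a)\frac{W_p'}{W_p}(z)=(z-a)\big(\mathrm j\mu_p+F_n(z)\big)+\sum_{\zeta\in D(n,4)}\frac{z-a}{z-\zeta},$$
where $F_n$ and the zeros $\zeta$ are those of $G_p$.

The first term has modulus at most $R_0(N\Omega+K)\le\gamma/4$. Each summand is within $1/(Q-1)$ of 1 if $\zeta$ lies inside the circle, and within $1/(Q-1)$ of 0 otherwise. The sum is therefore within $\gamma/4$ of the number of zeros inside the circle.

The change of variable $z\mapsto a+Rz$ multiplies each Wronskian by a constant. After this change, Lemma 6 applies provided that
$$\eta_1\le\frac{\gamma\,Q^{-2NK}}{40MK}.$$
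The logarithm of the reciprocal of the right side is at most
$$CN^2K\log K\le C'\,\frac{MN^3}{\varepsilon}\log\frac{2M}{\varepsilon},$$
so the condition holds for $C_1$ large enough.

It follows that $G_N$ has at least $M-N+1$ zeros in $D(a,R_0)$ for every good $a$. These discs are disjoint because $R_0<1/(2\Omega)$. Fact 2, applied to $G_N$, now gives
$$\Big(1-\frac\varepsilon2\Big)(M-N+1)\le\liminf_{r\to\infty}\frac{Z(r)}{2r}\le\frac{|S|}{2\pi}\le(1-\varepsilon)(M-N+1),$$
a contradiction. ∎
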